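# The admissible constant in the adaptive stepsize NSDMO4 for convex programming with $m$ objectives is $1+\Theta(1/m)$

Claude

*Autonomous unpublished manuscript*

## Abstract

NSDMO4 is a multiobjective steepest descent method without line search, due to Hoai and Yen. It shortens the stepsize only when the product of the stepsize and the largest local Lipschitz estimate exceeds a constant $\eta_0$, and its analysis requires $\eta_0<1$. We determine, up to an absolute factor, how far above $1$ this constant can be taken on convex problems. Suppose that the $m$ objectives are convex and bounded below and have globally Lipschitz gradients. If $\eta_0\le\sqrt{m^2+1}-m+1$, the steepest descent directions are square summable, and under strong convexity the iterates converge R-linearly. Our main result is that this range has the best possible order. There is an absolute constant $C$ such that, for $\eta_0\ge1+C/m$ and any choice of the other parameters, the method fails on some problem with $m$ smooth strongly convex objectives, from an open set of starting points. The dimension and the condition number of the examples depend on $m$.

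**Keywords:** Convex multiobjective programming, steepest descent method, adaptive stepsize, lower bound, periodic orbit

## 1. Introduction

Descent methods for the unconstrained multiobjective problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x))\tag{1.1}$$

need no weights chosen in advance. The basic one is the steepest descent method of Fliege & Svaiter (2000),

$$x^{k+1}=x^k+t_kd^k,\tag{1.2}$$

in which $-d^k$ is the shortest convex combination of the gradients at $x^k$. If the gradients are $L$-Lipschitz, every stepsize below $2/L$ decreases all objectives, whatever their number. Since $L$ is seldom known, one uses backtracking (Fliege & Svaiter, 2000; Fliege et al., 2019) or an explicit adaptive rule.

For $m=1$, Malitsky & Mishchenko (2020) and Latafat et al. (2023) replace $L$ by difference quotients of the gradient at consecutive iterates. The rule NGD of Hoai et al. (2024), extended to composite problems by Hoai & Thai (2024), uses such a quotient as a test and lets the stepsize grow slowly while the test is passed. For several objectives, De Santis et al. (2026) study an Adagrad-like rule, and Jiang (2026) estimates $L$ with the help of function values.

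The work closest to ours is Hoai & Yen (2025), which gives four multiobjective versions of NGD. The version NSDMO4 computes

$$L_k=\max_{i=1,\dots,m}\frac{\|\nabla f_i(x^{k+1})-\nabla f_i(x^k)\|}{\|x^{k+1}-x^k\|}\tag{1.3}$$

and shortens the stepsize exactly when $t_kL_k>\eta_0$. Their convergence theorems assume $\eta_0<1$, and their experiments use $\eta_0=0.99$. Comparison with the bound $2/L$ raises the question of how much larger $\eta_0$ may be. We know of no published answer.

**Contributions:** Let $\eta^*(m)$ be the supremum of the values of $\eta_0$ that guarantee $d^k\to0$, in every dimension, for $m$ convex objectives that are bounded below and have Lipschitz gradients. We prove that

$$1+\frac1{m+\sqrt{m^2+1}}\ \le\ \eta^*(m)\ \le\ 1+\frac Cm\tag{1.4}$$

with an absolute constant $C$. More precisely:

(i) If $\eta_0$ is at most the left-hand side of (1.4), then $\sum_k\|d^k\|^2<\infty$. For strongly convex objectives the iterates converge R-linearly in this whole range (Theorem 3.2). Hoai & Yen obtain a Q-linear rate for $\eta_0\le1/2$.

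(ii) If $\eta_0\ge1+C/m$, there is a smooth strongly convex problem on which $\inf_k\|d^k\|>0$ for an open set of starting points (Theorem 6.3).

Part (ii) is the main result. With unit stepsize and $\eta_0=1+\alpha$, an objective can rise by at most $\alpha\|d^k\|^2$ in a step that passes the test. An objective that determines the direction falls, on average, by a fixed fraction of $\|d^k\|^2$. This suggests letting about $1/\alpha$ objectives take turns. The difficulty is that an objective keeps falling for some time after its turn, while convexity forbids it to cross its earlier tangent planes. We reconcile these requirements on a path that repeatedly accelerates through many scales of speed.

Several tools come from elsewhere. Potentials that combine function values with a squared gradient norm are familiar for one objective (Diakonikolas & Wang, 2022). Cycles were used to refute convergence by Lessard et al. (2016), and Goujaud et al. (2023) construct them by interpolation. Our passage from a continuous path to a discrete cycle adds small oscillations, in the spirit of Nash (1954).

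Section 2 recalls the algorithm, and Section 3 proves (i). Section 4 turns finite cycles into counterexamples, Section 5 obtains cycles from continuous models, and Section 6 constructs the models. Section 7 concludes.

## 2. Preliminaries

Let $\Delta_m$ be the unit simplex of $\mathbb R^m$. The steepest descent direction is $d(x)=-\sum_i\lambda_i\nabla f_i(x)$, where $\lambda\in\Delta_m$ minimizes the norm of this sum. Among the vectors $d$ with $-d\in\operatorname{conv}\{\nabla f_i(x)\}$, it is characterized by

$$\langle\nabla f_i(x),d\rangle\le-\|d\|^2,\qquad i=1,\dots,m.\tag{2.1}$$

For continuously differentiable objectives, $d(\cdot)$ is continuous and vanishes exactly at the Pareto critical points (Fliege & Svaiter, 2000, Lemma 1). If the objectives are convex, such a point minimizes $\langle\lambda,F\rangle$ and is therefore weakly efficient.

**Assumption 1.** *Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$.*

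**Assumption 2.** *Each $f_i$ is convex and bounded below.*

Under these assumptions (Nesterov, 2004, Theorem 2.1.5),

$$f_i(y)-f_i(x)\le\langle\nabla f_i(y),y-x\rangle-\frac1{2L}\|\nabla f_i(y)-\nabla f_i(x)\|^2.\tag{2.2}$$

We state NSDMO4 with zero stopping tolerance and without the restriction $\eta_0<1$.

**Algorithm 2.1** (NSDMO4; Hoai & Yen, 2025)

**Step 0.** Take $x^0\in\mathbb R^n$, $t_0>0$, $0<\eta_1<\eta_0$ and a summable positive sequence $\{\varepsilon_k\}$. Set $k=0$.

**Step 1.** Compute $d^k=d(x^k)$ with a multiplier $\lambda^k\in\Delta_m$. Stop if $d^k=0$.

**Step 2.** Compute $x^{k+1}$ by (1.2) and $L_k$ by (1.3). If $t_kL_k>\eta_0$, set $t_{k+1}=\eta_1/L_k$. Otherwise set $t_{k+1}=(1+\varepsilon_k)t_k$. Increase $k$ and go to Step 1.

We consider only infinite runs. The next lemma corresponds to Lemmas 3.6 and 3.7 of Hoai & Yen (2025). We include a proof because we allow $\eta_0\ge1$.

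**Lemma 2.1.** *Under Assumption 1, $t_k\ge t_{\min}:=\min\{t_0,\eta_1/L\}$. From some iteration onwards, $t_kL_k\le\eta_0$ and $t_k$ increases to a finite limit $t^*$.*

*Proof.* The lower bound follows from $L_k\le L$. Each reduction multiplies the stepsize by less than $\eta_1/\eta_0<1$, and $\prod_k(1+\varepsilon_k)<\infty$. Hence there are finitely many reductions, and the other claims follow. □

**Definition 2.2.** The threshold $\eta^*(m)$ is the supremum of those $\eta_0$ for which Algorithm 2.1 gives $d^k\to0$ for every $n$, every problem with $m$ objectives satisfying Assumptions 1 and 2, and every choice of the other data in Step 0.

## 3. The convergence of NSDMO4 beyond $\eta_0=1$ for convex problems

Let $\bar\eta_m=\sqrt{m^2+1}-m+1$. This number is the left-hand side of (1.4), lies in $(1,2)$, and solves

$$(m-1)\eta+\tfrac12\eta^2=m.\tag{3.1}$$

For $w\in\mathbb R^m_+$, put $\Phi_w(k)=\langle w,F(x^k)\rangle+\frac{t^*}2\|d^k\|^2$.

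**Lemma 3.1.** *Suppose that Assumptions 1 and 2 hold and $\eta_0\le\bar\eta_m$. There are $c,\delta>0$ and $k_0$ such that*

$$\Phi_w(k+1)\le\Phi_w(k)-c\|d^k\|^2$$

*whenever $k\ge k_0$, $w\in\mathbb R^m_+$, $\sum_iw_i=m$ and $w_i\ge\lambda_i^k-\delta$ for all $i$.*

*Proof.* Write $\eta=\bar\eta_m$, $d=d^k$, $\lambda=\lambda^k$ and $y_i=\nabla f_i(x^{k+1})-\nabla f_i(x^k)$. For large $k$, Lemma 2.1 gives $\|y_i\|\le\eta\|d\|$. By (2.1) and (2.2),

$$f_i(x^{k+1})-f_i(x^k)\le t_k\langle y_i,d\rangle-t_k\|d\|^2-\frac{\|y_i\|^2}{2L}.\tag{3.2}$$

Define $U\in[0,\eta^2]$ by $U\|d\|^2=\sum_i\lambda_i\|y_i\|^2$. The old multiplier is feasible at $x^{k+1}$, so

$$\|d^{k+1}\|^2\le\Big\|d-\sum_i\lambda_iy_i\Big\|^2\le(1+U)\|d\|^2-2\sum_i\lambda_i\langle y_i,d\rangle.\tag{3.3}$$

In particular, $\|d^{k+1}\|\le3\|d\|$. We add the inequalities (3.2) with weights $w_i$ and (3.3) with weight $t_k/2$. Since $\sum_i|w_i-\lambda_i|\le m-1+2m\delta$, equation (3.1) yields

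$$\begin{aligned}&\langle w,F(x^{k+1})-F(x^k)\rangle+\frac{t_k}2\big(\|d^{k+1}\|^2-\|d\|^2\big)\\&\qquad\le\Big[-\frac{t_k}2(\eta^2-U)-\frac U{2L}+m\delta\Big(2\eta t^*+\frac{\eta^2}{2L}\Big)\Big]\|d\|^2.\end{aligned}$$

The first two terms in the bracket add up to at most $-2c$, where $c=\frac14\eta^2\min\{t_{\min},1/L\}$. Choose $\delta$ so that the third is at most $c/2$. Replacing $t_k$ by $t^*$ on the left adds at most $\frac92(t^*-t_k)\|d\|^2$, which is below $\frac c2\|d\|^2$ for large $k$. □

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold and $\eta_0\le\bar\eta_m$.*

*(i) We have $\sum_k\|d^k\|^2<\infty$. Hence $\min_{k\le K}\|d^k\|=o(K^{-1/2})$, and every accumulation point of $\{x^k\}$ is weakly efficient.*

*(ii) If all objectives are strongly convex, then $\{x^k\}$ converges R-linearly to an efficient point.*

*Proof.* (i) Apply Lemma 3.1 with $w=(1,\dots,1)$, note that $\Phi_w$ is bounded below, and use the continuity of $d(\cdot)$.

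(ii) Let $\mu$ be a common modulus of strong convexity. For $j\ge k_0$ and all $x$,

$$\langle\lambda^j,F(x^j)-F(x)\rangle\le\frac{\|d^j\|^2}{2\mu},\qquad f_i(x^{j+1})-f_i(x^j)\le t^*\|d^j\|^2,\tag{3.4}$$

where the second inequality comes from (3.2).

Fix $k\ge k_0$ and put $S(l)=\sum_{j=k}^l\|d^j\|^2$. Start with $j_1=\dots=j_m=k$. At each iteration $l>k$, reset $j_i$ to $l$ if $\lambda_i^l>\lambda_i^{j_i}+\delta$. There are at most $m/\delta$ resets. The iterations from $k$ onwards therefore split into at most $1+m/\delta$ blocks, on each of which $w=\sum_i\lambda^{j_i}$ is constant and satisfies the conditions of Lemma 3.1.

Let $l$ lie in a block with first index $a$. Since $k\le j_i\le a$, Lemma 3.1 and (3.4) give

$$\begin{aligned}c\sum_{j=a}^l\|d^j\|^2&\le\frac{t^*}2\|d^a\|^2+\sum_i\langle\lambda^{j_i},F(x^a)-F(x^{l+1})\rangle\\&\le\Big(\frac{t^*}2+mt^*+\frac m{2\mu}\Big)S(a).\end{aligned}$$

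Also $S(l+1)\le10S(l)$. Thus $S$ grows by a bounded factor per block, and $\sum_{j\ge k}\|d^j\|^2\le C'\|d^k\|^2$ with $C'$ independent of $k$. These tail sums decrease geometrically, so $\{x^k\}$ converges R-linearly. Its limit is the unique minimizer of some $\langle\lambda,F\rangle$ with $\lambda\in\Delta_m$, and is therefore efficient. □

## 4. From finite cycles to strongly convex counterexamples

**Definition 4.1.** An *$\eta$-cycle with $m$ objectives* consists of points $z_k\in\mathbb R^n$, numbers $\varphi_{i,k}$ and vectors $a_{i,k}\in\mathbb R^n$, where $1\le i\le m$ and $k$ is taken modulo some $N\ge2$. With $d_k=z_{k+1}-z_k$, we require:

(C1) $\varphi_{i,j}>\varphi_{i,k}+\langle a_{i,k},z_j-z_k\rangle$ for all $i$ and $j\ne k$.

(C2) For each $k$ there is an index $i(k)$ such that $a_{i(k),k}=-d_k$, and $\langle a_{i,k},d_k\rangle<-\|d_k\|^2$ for $i\ne i(k)$.

(C3) $\|a_{i,k+1}-a_{i,k}\|<\eta\|d_k\|$ for all $i$ and $k$.

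By (C1), the points are distinct.

**Lemma 4.2.** *Suppose that $\eta_0\ge\eta\ge1$ and that there is an $\eta$-cycle with at most $m$ objectives. For any $t_0$, $\eta_1$ and $\{\varepsilon_k\}$, there are $m$ strongly convex $C^\infty$ objectives with Lipschitz gradients, and a nonempty open set of starting points, for which Algorithm 2.1 never reduces the stepsize and $\inf_k\|d^k\|>0$.*

*Proof.* Repeating an objective does not change the iterates, so we may suppose that the cycle has $m$ objectives. Dividing $F$ by a constant and multiplying $t_0$ by it does not change them either. We may therefore assume that $\hat t_k:=t_0\prod_{l<k}(1+\varepsilon_l)$ increases to $1$.

Let $H_r(x)=\frac12\|x\|^2$ for $\|x\|\le r$ and $H_r(x)=r\|x\|-\frac12r^2$ otherwise. Consider the function

$$x\mapsto\max_k\Big\{\varphi_{i,k}+\langle a_{i,k},x-z_k\rangle+\frac r2\|x-z_k\|^2+(1-r)H_r(x-z_k)\Big\}.$$

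For small $r\in(0,1)$, (C1) shows that only the $k$th term attains the maximum near $z_k$. The function is the sum of $\frac r2\|x\|^2$ and a convex Lipschitz function. Let $g_i$ be its convolution with an even smooth probability density of sufficiently small support. Then $g_i$ is $C^\infty$ and strongly convex, its Hessian and $\nabla g_i(x)-rx$ are bounded, and

$$\nabla g_i(x)=a_{i,k}+x-z_k\quad\text{near }z_k.$$

Let $d(x)$ be the steepest descent direction of $(g_1,\dots,g_m)$. By (C2), (2.1) and (C3), there are open balls $B_k$ about $z_k$, with disjoint closures, such that

$$d(x)=z_{k+1}-x,\qquad\|\nabla g_i(x')-\nabla g_i(x)\|\le\eta\|x'-x\|\tag{4.1}$$

for $x\in B_k$ and $x'\in B_{k+1}$. Hence $T_k(x)=x+\hat t_kd(x)$ maps $B_k$ into $B_{k+1}$ for all $k$ from some $k_1$ onwards.

Each $T_k$ is a bounded continuous perturbation of $(1-r\hat t_k)x$, so it is surjective by Brouwer's theorem. Consequently $T_{k_1-1}\circ\dots\circ T_0$ maps some bounded nonempty open set $\Omega$ into $B_{k_1}$.

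Finally put $f_i(x,s)=g_i(x)+s^2/4$ on $\mathbb R^{n+1}$. The direction is now $(d(x),-s/2)$. Run (1.2) with the stepsizes $\hat t_k$ from $(x^0,s^0)$, where $x^0\in\Omega$. For $k\ge k_1$, (4.1) gives $L_k\le\eta$. For $k<k_1$, the changes in $\nabla g_i$ are bounded uniformly over $\Omega$, while $|s^{k+1}-s^k|$ is a positive multiple of $|s^0|$. So $L_k\le\eta$ also holds there when $s^0$ is large enough.

Since $\hat t_k<1$, this is a run of Algorithm 2.1 without reductions. No direction vanishes, because $s^k\ne0$, and by (4.1) the directions stay away from zero. □

## 5. From continuous models to finite cycles

In this section and the next, $s$ and $t$ denote continuous time. Fix $\sigma\in(0,1)$. We call a pair $(v,b)$ of vectors in a real Hilbert space *admissible* if $\|b\|^2\le(1+\sigma^2)\|v\|^2$, and then put

$$\Gamma(v,b)=(1+\sigma^2)\|v\|^2-\langle b,v\rangle-\sigma\|v\|\sqrt{(1+\sigma^2)\|v\|^2-\|b\|^2}.$$

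This function is homogeneous of degree two. By the Cauchy–Schwarz inequality,

$$\Gamma(v+w,b)\le\Gamma(v,b)+\Gamma(w,0)\quad\text{if }w\perp v\text{ and }w\perp b.\tag{5.1}$$

In the following definition, $X$ is the large-scale path of the iterates and $\phi_i$ is the value of objective $i$ along it. The field $A_i$ is a large component of the gradient normal to the path. The function $\Gamma$ is the rate of loss charged to an objective that is not determining the direction.

**Definition 5.1.** Let $\alpha,\delta>0$. An *$(\alpha,\delta)$-model with $m$ objectives* consists of continuous, piecewise $C^1$ functions $X$, $A_i$ and $\phi_i$ $(1\le i\le m)$ on a circle $\mathbb R/S\mathbb Z$. Here $X$ and $A_i$ take values in a Hilbert space, $\phi_i$ is real, and the one-sided derivatives of $X$ never vanish. The circle is divided into finitely many closed arcs, called *turns*. Each turn has an *owner* in $\{1,\dots,m\}$, and adjacent turns have different owners. For each $i$ we require:

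(M1) For all $s,t$, we have $\langle A_i(s),X(t)-X(s)\rangle\le0$ and $\langle\dot A_i(s+),\dot X(s-)\rangle\ge0$. Moreover, $A_i=0$ in a neighbourhood of the turns of $i$.

(M2) Outside the turns of $i$, the pair $(\dot X,\dot A_i)$ is admissible and $\dot\phi_i\le\alpha\sigma\|\dot X\|^2-\Gamma(\dot X,\dot A_i)$.

(M3) There is $\ell>0$ with the following property. If $s$ is interior to a turn of $i$ and $\dot X(s)$ exists, then $\Psi_s(t)=\phi_i(t)+\langle\dot X(s),X(t)\rangle$ has a global minimum at $t=s$ and is nonincreasing on $[s-\ell,s]$.

(M4) For each endpoint $s$ of a turn of $i$, there is a vector $P$ with $\|P-\dot X(s\pm)\|\le\delta\|\dot X(s\pm)\|$ such that $\phi_i+\langle P,X\rangle$ equals its global minimum at all points near $s$ outside the turn.

(M5) If $\dot X$ jumps at an interior point $s$ of a turn, then $\|\dot X(s+)\|<\alpha\|\dot X(s-)\|$.

**Lemma 5.2.** *There is $\delta\in(0,1/4]$, depending only on $\sigma$, such that every $(\alpha,\delta)$-model with $m$ objectives gives a $(1+\alpha)$-cycle with $m$ objectives.*

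*Proof.* The proof has four parts. Unless stated otherwise, implied constants may depend on the model. All estimates are uniform in the indices.

**Part 1: the points.** Cut the circle at the endpoints of the turns and at all jumps of derivatives. By Dirichlet's theorem on simultaneous approximation, there is a sequence $h\to0$ along which the length of every piece, divided by $h$, is within $o(1)$ of an integer. Subdividing each piece equally gives a grid $s_k$, with $k$ modulo $N$, that contains all cuts and satisfies $s_{k+1}-s_k=h+o(h^2)$. Put

$$v_k=\frac{X(s_{k+1})-X(s_k)}h,\qquad\sigma_k=\sigma\|v_k\|,\qquad\pi_k=\frac{\sigma_k^2}{\sum_l\sigma_l^2}.$$

Then $v_k=\dot X(s_k+)+o(1)$, and $\pi_k$ lies between two positive multiples of $h$.

Let $e_k$ be the standard basis of $\mathbb R^N$. Let $\xi_k$ be the projection of $\sigma_ke_k$ onto the hyperplane orthogonal to $\sum_l\sigma_le_l$. Then $\sum_k\xi_k=0$ and $\langle\xi_k,\xi_l\rangle=\sigma_k^2(\mathbf 1_{k=l}-\pi_l)$. For $\beta\in\mathbb R^N$, the vector $W[\beta]=\sum_l\beta_l\xi_l/\sigma_l^2$ satisfies

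$$\langle W[\beta],\xi_l\rangle=\beta_l-\pi_l\sum_j\beta_j,\qquad\|W[\beta]\|^2\le\sum_l\beta_l^2/\sigma_l^2.\tag{5.2}$$

Define

$$z_k=\Big(X(s_k)/h,\ \sum_{0\le l<k}\xi_l\Big),\qquad\varphi_{i,k}=\phi_i(s_k)/h.$$

Thus $d_k=(v_k,\xi_k)$ and $\|d_k\|^2=(1+\sigma^2)\|v_k\|^2+o(1)$. Let $i(k)$ be the owner of the turn containing $[s_k,s_{k+1}]$.

We now fix $i$ and omit it from the notation. In checking (C1), we represent $j$ by an integer with $k-N<j<k$ and write

$$D_{jk}=\varphi_j-\varphi_k-\langle a_k,z_j-z_k\rangle.$$

**Part 2: gradients on and near the turns of $i$.** If $i(k)=i$, take $a_k=-d_k$. The vector $v_k$ differs by $o(h)$ from the mean of $\dot X$ on $[s_k,s_{k+1}]$. Hence

$$D_{jk}=\frac1h\operatorname*{mean}_{s\in[s_k,s_{k+1}]}\big(\Psi_s(s_j)-\Psi_s(s_k)\big)+o(1)(s_k-s_j)+\sigma_k^2\sum_{l=j}^{k-1}\pi_l.$$

The last term is at least a fixed positive multiple of $s_k-s_j$. By (M3), the first term is nonnegative if $s_k-s_j\le\ell/2$. It is always at least $-o(1)$, since $\dot\Psi_s(s)=0$ gives $\Psi_s(s_j)\ge\Psi_s(s)=\Psi_s(s_k)-o(h)$. So (C1) holds for small $h$.

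Now let $i(k)\ne i$, with $s_k$ in a small fixed neighbourhood of an endpoint of a turn of $i$. Take $P$ from (M4), so that $\|P-v_k\|\le2\delta\|v_k\|$, and put

$$a_k=-\big(P,\ (1+3\delta\sigma^{-2})\xi_k\big).$$

Then $D_{jk}\ge\sigma_k^2\sum_{l=j}^{k-1}\pi_l>0$ by (M4). Also

$$\langle a_k,d_k\rangle+\|d_k\|^2\le(2\delta-3\delta+o(1))\|v_k\|^2<0.$$

This gives (C1) and (C2).

Except at the jumps in (M5), consecutive vectors defined in this part satisfy

$$\|a_{k+1}-a_k\|\le(\sqrt2\,\sigma+C_\sigma\delta+o(1))\|v_k\|,$$

where $C_\sigma$ depends only on $\sigma$. This follows from $\|\xi_{k+1}-\xi_k\|^2\le\sigma_k^2+\sigma_{k+1}^2$. Since $\sigma<1$, we can fix $\delta$ with $\sqrt2\,\sigma+C_\sigma\delta<\sqrt{1+\sigma^2}$. At a jump in (M5), we use $\|d_{k+1}-d_k\|\le\|d_k\|+\|d_{k+1}\|$ instead. In both cases (C3) holds for $\eta=1+\alpha$, with a margin independent of $h$.

**Part 3: gradients outside the turns of $i$.** Evaluating derivatives at $s_l+$, put

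$$\kappa_l=\langle\dot A,\dot X\rangle\ge0,\qquad\nu_l=\sigma\|\dot X\|\Big(\sqrt{(1+\sigma^2)\|\dot X\|^2-\|\dot A\|^2}+\alpha\|\dot X\|\Big).$$

Let $\bar\kappa$ be the supremum of $\langle\dot A,\dot X\rangle$ on the circle. Fix a large integer $M$ and a small $\zeta>0$, both independent of $h$, and let $\omega(r)=\max\{0,1-|r|/M\}$. Define $\beta^k\in\mathbb R^N$ by

$$\beta^k_{k+r}=\omega(r)\big(\tfrac12\kappa_{k+r}+\nu_{k+r}\mathbf 1_{r\ge0}\big)+\bar\kappa\big(\omega(r-M)-\omega(r+M)\big)+\zeta(\mathbf 1_{r=0}-\mathbf 1_{r=-1})$$

for $|r|\le2M$, the other entries being zero. The sum $\Sigma_k$ of its entries is nonnegative and is $O(M)$. With $(\Delta\varphi)_l=\varphi_{l+1}-\varphi_l$, take

$$a_k=\big(A(s_k)/h,\ W[\Delta\varphi-\beta^k]\big).$$

By (5.2) and (M1),

$$D_{jk}=Q_{jk}-\sum_{l=j}^{k-1}\beta_l^k+\Sigma_k\sum_{l=j}^{k-1}\pi_l,\qquad Q_{jk}=\frac{\langle A(s_k),X(s_k)-X(s_j)\rangle}{h^2}\ge0.$$

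The first inequality in (M1) implies $\langle A,\dot X\rangle=0$ away from the cuts. Together with the second, it gives, for $1\le k-j\le2M$,

$$Q_{jk}=\frac1{h^2}\iint_{s_j\le s\le t\le s_k}\langle\dot A(t),\dot X(s)\rangle\,ds\,dt\ \ge\ \frac12\sum_{l=j}^{k-1}\kappa_l-o(1).$$

We obtain $D_{jk}\ge\zeta-o(1)$, and hence (C1), in each of the following cases.

- If $k-j\le2M$, then $\sum_{l=j}^{k-1}\beta_l^k\le\frac12\sum_{l=j}^{k-1}\kappa_l-\zeta$.
- If $2M<k-j<N-2M$, this sum consists of all entries with $r<0$. It is at most $-\zeta$, because $\sum_r\omega(r)=M$.
- If $k-j\ge N-2M$, the sum is at most $\Sigma_k-\zeta$, and $\sum_{l=j}^{k-1}\pi_l=1-o(1)$.

Next, $\langle A,\dot X\rangle=0$ gives $\langle A(s_k)/h,v_k\rangle=-\frac12\kappa_k+o(1)$. Therefore (M2) implies

$$\langle a_k,d_k\rangle=\dot\phi(s_k+)-\kappa_k-\nu_k-\zeta+o(1)\le-\|d_k\|^2-\zeta+o(1),$$

which is (C2).

Finally, $\beta^{k+1}-\beta^k+\nu_ke_k$ has three entries of size $O(\zeta+1/M)$ and $O(M)$ further nonzero entries of size $O(1/M)$. By (5.2),

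$$\begin{aligned}\|a_{k+1}-a_k\|&\le\sqrt{\|\dot A(s_k+)\|^2+\nu_k^2/\sigma_k^2}+O(\zeta+M^{-1/2})+o(1)\\&\le\big(\sqrt{1+\sigma^2}+\alpha\big)\|v_k\|+O(\zeta+M^{-1/2})+o(1).\end{aligned}$$

Since $\sqrt{1+\sigma^2}+\alpha<(1+\alpha)\sqrt{1+\sigma^2}$, we can fix $\zeta$ and $M$ so that (C3) holds with a margin independent of small $h$.

**Part 4: joining the two choices.** Choose a neighbourhood of the turns of $i$ in which Part 2 applies and $A=0$. Take a Lipschitz function $\chi$ with values in $[0,1]$, compactly supported in this neighbourhood and equal to $1$ near the turns. At $s_k$, combine the vectors of Parts 2 and 3 with weights $\chi(s_k)$ and $1-\chi(s_k)$.

Convex combinations preserve (C1) and (C2). Where $\chi$ varies, both vectors have norm $O(h^{-1/2})$ by (5.2), and the weights change by $O(h)$ per step. The additional error in (C3) is thus $O(h^{1/2})$, which the margins absorb. The finitely many points and gradients span a finite-dimensional space, so they form the required cycle. □

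## 6. The failure of NSDMO4 for $\eta_0\ge1+C/m$

We first construct an accelerating path. For $p\in(1,3/2]$, let $\mathcal H=L^2((0,\infty),\,p\,y^{-p-1}dy)$ and $u(\tau)=\mathbf 1_{(\tau,\infty)}$. This is a reparametrized Wiener spiral:

$$\langle u(\tau),u(\tau')\rangle=\max\{\tau,\tau'\}^{-p},\qquad\int_0^1\|u(\tau)\|\,d\tau\le4.\tag{6.1}$$

The path will have velocity $u(\tau)$ while $\tau$ counts down towards zero. Since $p>1$, its fast part carries most of the integral of the squared speed. The next lemma keeps the rate of loss of an objective bounded during the whole acceleration.

**Lemma 6.1.** *There are $p\in(1,3/2]$, $\sigma\in(0,1)$ and $\gamma\in(2/3,1)$ such that $\Gamma(v,0)\le\frac23\|v\|^2$ and the following holds. For each $\theta\in(0,1]$ there is a continuous map $b^\theta:(0,\theta]\to\mathcal H$ for which:*

*(i) the pair $(u(\tau),b^\theta(\tau))$ is admissible, $\langle b^\theta(\tau),u(\tau)\rangle\ge0$, and $\Gamma(u(\tau),b^\theta(\tau))\le\gamma\theta^{-p}$;*

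*(ii) with $A^\theta(\tau)=\int_\tau^\theta b^\theta$, the product $\langle A^\theta(\tau),u(y)\rangle$ is nonnegative for $y\ge\tau$ and nonpositive for $y\le\tau$. Moreover, $\|A^\theta(\tau)\|\le6$.*

*Proof.* Put $\rho(y)=\max\{0,1-y/\theta\}^2$ and

$$b^\theta(\tau)(y)=\begin{cases}\rho(\tau),&y>\tau,\\[2pt]-\dfrac y{p\theta}\Big(1-\dfrac y\theta\Big),&y<\tau.\end{cases}$$

(i) By scaling it suffices to take $\theta=1$. Then

$$\langle b^1(\tau),u(\tau)\rangle=\rho(\tau)\tau^{-p},\qquad\|b^1(\tau)\|^2=\rho(\tau)^2\tau^{-p}+\Pi(\tau),$$

where $\Pi(\tau)=\frac1p\int_0^\tau y^{1-p}(1-y)^2dy$. Both admissibility and the bound on $\Gamma$ follow from

$$\rho^2+\tau^p\Pi+\sigma^{-2}(1+\sigma^2-\rho-\gamma\tau^p)^2\le1+\sigma^2.$$

After substituting $1-\rho=\tau(2-\tau)$, this becomes

$$\tau^{2-p}\big[(2-\tau)^2+\sigma^{-2}(2-\tau-\gamma\tau^{p-1})^2\big]+\Pi(\tau)\le2\gamma.\tag{6.2}$$

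At $p=\sigma=\gamma=1$, the left-hand side is at most

$$\tau(2-\tau)^2+\tau(1-\tau)^2+\tfrac13\le\tfrac{32}{27}+\tfrac4{27}+\tfrac13=\tfrac53<2.$$

For $p\in[1,3/2]$ and $\sigma,\gamma\in[1/2,1]$, the left-hand side of (6.2) is uniformly $O(\tau^{1/2})$. It therefore extends to a jointly continuous function of these parameters and $\tau\in[0,1]$. By compactness, (6.2) holds for all $\tau$ when $p>1$ and $\sigma,\gamma<1$ are close enough to $1$. Also $\Gamma(v,0)/\|v\|^2\to2-\sqrt2<2/3$ as $\sigma\to1$.

(ii) For $y>\tau$, direct integration gives $A^\theta(\tau)(y)=\int_\tau^y\rho-y\rho(y)/p$. It follows that

$$\langle A^\theta(\tau),u(y)\rangle=y^{-p}\int_\tau^y\rho\qquad(y\ge\tau),$$

since both sides have the same derivative in $y$ and vanish at infinity. This expression is nonnegative and vanishes at $y=\tau$. The function $A^\theta(\tau)$ is nonpositive on $(0,\tau)$, which gives the sign for $y\le\tau$. Admissibility and (6.1) give $\|A^\theta(\tau)\|\le4\sqrt2<6$. □

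We fix these $p,\sigma,\gamma$, and take $\delta$ from Lemma 5.2.

**Lemma 6.2.** *There are constants $R$ and $C_*$ such that, for every sufficiently large power of two $K$, there is an $(R/K,\delta)$-model with at most $C_*K$ objectives.*

*Proof.* Constants are chosen in the following order: $q<1$ close to $1$, then a large $V$, then large $R$ and $j_0$, and finally $K\ge8$. Put $\alpha=R/K$ and $E_j=q^{-j(p-1)}$. Note that $\alpha E_K\to\infty$ as $K\to\infty$. The symbols $c_0,C_0$ denote positive constants that depend only on $p,\sigma,\gamma,q,V$.

**Part 1: the path.** The circle consists of $K$ *rounds*, indexed by $r$ modulo $K$. Each round has *stages* $0,\dots,K$. Stage $0$ has length $1$. During stage $j\ge1$, a variable $\tau$ decreases at unit rate from $q^{j-1}$ to $q^j$. Thus a round has length $T=2-q^K$. Primes on functions denote derivatives in this time.

The path lies in $\mathbb R\oplus\bigoplus_r\mathcal H_r$, where the $\mathcal H_r$ are orthogonal copies of $\mathcal H$. Let $D=\int_{q^K}^1u$. Define $w_r$ to have scalar component $(-1)^r\sqrt{V-\|D\|^2/T^2}$, component $-D/T$ in $\mathcal H_{r+1}$, and no others. Then $\|w_r\|^2=V$ and $-V\le\langle w_r,w_{r+1}\rangle\le0$. In round $r$, with $u(\tau)$ placed in $\mathcal H_r$, let

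$$X'=\begin{cases}w_r&\text{in stage }0,\\ w_r+u(\tau)&\text{in stages }1,\dots,K-1,\\ w_{r+1}+u(\tau)&\text{in stage }K.\end{cases}$$

Each $w_r$ acts for time $T$, so the path is closed. We choose the origin so that the $\mathcal H_r$-component $Y_r$ of $X$ vanishes outside rounds $r-2,r-1,r$. It moves along a segment from $0$ to $-D$ before round $r$, and returns along $-\int_{q^K}^\tau u$ during round $r$. The diameter of the path is bounded independently of $K$.

Put $G=\|X'\|^2$, which is nondecreasing within each round. Its value at the end of stage $j$ is $G_j$, where $G_0=V$ and $G_j=V+q^{-jp}$ for $j\ge1$. For $s,t$ in one round, (6.1) gives

$$\langle X'(s),X'(t)\rangle=G(\min\{s,t\})-\Delta(s,t).\tag{6.3}$$

Here $\Delta=0$ unless exactly one of $s,t$ lies in stage $K$, in which case $\Delta$ is a constant in $[V,2V]$.

The model runs along this path with the speed factor $\mu=G_j/G$ on stage $j$. Thus $1\le\mu\le q^{-p}$, the factor $\mu$ is nonincreasing on each stage, and the velocity is $v=\dot X=\mu X'$. In terms of primes, the inequality in (M2) reads

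$$\phi_i'\le\mu\big(\alpha\sigma G-\Gamma(X',A_i')\big).\tag{6.4}$$

We choose $q$ and $V$ so that the following hold for all large $K$.

(a) $\bar\gamma:=q^{-2p}\gamma<1$, $q^{-p}\le2$, and $G_{j+1}\le q^{-p}G_j$ for $0\le j<K$.

(b) If $\|w\|^2=V$ and $\|b\|\le12$, then $(w,b)$ is admissible and $\Gamma(w,b)\le V$.

(c) If $s,t$ lie in the same or adjacent stages of one round, then $\|v(s)-v(t)\|\le\delta\|v(t)\|$.

For (c), note that the relative changes of $u$ and $\mu$ over two stages vanish as $q\to1$. The term $u$ in stage $1$ is negligible for large $V$, and the change from $w_r$ to $w_{r+1}$ is negligible for large $K$.

The turns are the stages $1,\dots,K-1$, and each stage $K$ joined to the following stage $0$. For large $K$ we have $\alpha\sigma G\ge4V$ on stage $K$ and $V<\alpha^2G_K$. The latter inequality is (M5).

**Part 2: the objectives.** In each round, each objective follows one of the *patterns* $0,\dots,K$. The *core* of pattern $j$ runs from the midpoint of stage $j-1$ to the midpoint of stage $j+1$. For $j=0$ it starts with the round, and for $j=K$ it ends with the round. Let $P$ be the velocity $v$ at the beginning of stage $j$. Pattern $j$ prescribes

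$$\phi'=\begin{cases}-q^{-p}G&\text{before the core},\\-\langle P,X'\rangle&\text{on the core},\\ \alpha\sigma G-\bar\gamma G_j&\text{after the core}.\end{cases}\tag{6.5}$$

During the first half of stage $0$, the field $A$ moves linearly to zero from its value at the end of the previous round. It stays zero until the core ends. For $j<K$ it then equals $A^{\theta_j}(\tau)\in\mathcal H_r$, where $\theta_j=(q^j+q^{j+1})/2$.

For $1\le j\le K$ we use $n_j$ objectives of *type* $j$. If $j<j_0$, let $n_j=K$. Otherwise let $n_j$ be the least power of two not below $\max\{8,KE_j/E_K\}$. Then $n_j$ divides $K$, $n_K=K$, and

$$\sum_jn_j\le\Big(j_0+16+\frac2{1-q^{p-1}}\Big)K=:C_*K.\tag{6.6}$$

The objectives of type $j$ correspond to the residue classes modulo $n_j$. In the rounds of its class, such an objective follows pattern $j$ and owns the turn containing stage $j$. In all other rounds it follows pattern $0$.

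We set $\phi=0$ at the end of stage $j$ in each round of pattern $j$, and integrate (6.5) over that round and the next $n_j-1$ rounds. Put $\Lambda_j=-G_j(q^j-q^K)\ge-C_0E_j$. The integral of $G$ over the second half of stage $K$ is at least a fixed multiple of $E_K$. Equations (6.3) and (6.5) therefore give the following bounds for large $K$.

- A round of pattern $j\ge1$ starts with $\phi\le C_0E_j$. After stage $j$ we have $\phi'\ge-G_j$, so it ends with $\phi\ge\Lambda_j$. If $j<K$, it ends with $\phi\ge\Lambda_j+c_0\alpha E_K$.
- In a round of pattern $0$ we have $\phi'\ge-V$, so $\phi$ never drops more than $2V$ below its initial value. The net increase over the round is at least $c_0\alpha E_K$.

Since $(n_j-3)\alpha E_K\ge RE_j/2$, throughout the two rounds preceding a round of pattern $j$ we have

$$\phi\ge(c_0R/2-C_0-2V)E_j.\tag{6.7}$$

For large $R$, this exceeds the value with which pattern $j$ starts. We remove the surplus by adding a nonpositive constant to $\phi'$ on the first half of stage $0$ of pattern $j$, which lies before the core. Now $\phi$ is continuous and periodic.

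**Part 3: conditions (M1) and (M2).** Every value of $Y_r$ lies in the convex hull of its values during round $r$. Hence Lemma 6.1(ii) gives the first inequality in (M1). This includes the return of $A$ to zero, during which $Y_r=0$.

The second inequality follows from Lemma 6.1(i) when $A'=b^{\theta_j}$. During the return to zero it is an equality, because $A^{\theta_j}(q^K)$ is orthogonal to $u(q^K)$ and to $w_{r+1}$. By construction, $A$ vanishes near the turns of its objective.

On the first half of stage $0$ we have $\|A'\|\le12$, $\mu=1$ and $\phi'\le-V$, so (b) gives (M2). From then until the end of the core, $A'=0$ and $\dot\phi\le-\frac34\|v\|^2\le-\Gamma(v,0)$ by (6.5) and (c). After the core, (5.1), Lemma 6.1 and (a) give admissibility and

$$\mu\Gamma(X',A')\le q^{-p}\gamma(V+\theta_j^{-p})\le\bar\gamma G_j.$$

Since $\mu\ge1$, this proves (6.4).

**Part 4: condition (M3) near a turn.** Fix an objective of type $j$ that follows pattern $j$ in round $r$. Let $s$ lie in stage $j$, and let $s_*$ be the beginning of that stage. We have

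$$\Psi_s'(t)=\phi'(t)+\mu(s)\langle X'(s),X'(t)\rangle,\qquad\mu(s)G(s)=G_j,\qquad\mu(s)\le\mu(s_*).$$

We first show that $\Psi_s'(t)\le0$ for $t<s$ in round $r$.

- Before the core, this follows from $\phi'\le-q^{-p}G$.
- On the core before $s_*$, we have $\Psi_s'=(\mu(s)-\mu(s_*))(G(t)-\Delta)$, and the second factor is positive by (c).
- Between $s_*$ and $s$, we have $\Psi_s'=-G_j+\mu(s)G(t)\le0$.

For $t>s$ on the core, $\Psi_s'=(\mu(s_*)-\mu(s))\Delta\ge0$. After the core,

$$\Psi_s'=(1-\bar\gamma)G_j+\alpha\sigma G(t)-\mu(s)\Delta\ge0,$$

since $\Delta\ne0$ only on stage $K$, where $\alpha\sigma G\ge4V$. Thus $s$ minimizes $\Psi_s$ over round $r$.

For $j=K$ we also treat round $r+1$, with $s$ in either stage of the turn. Before stage $K$ of that round, $\langle v(s),X'\rangle\ge V$ and $\phi'\ge-V$. On its stage $K$, $\langle v(s),X'\rangle\ge-2V$ and $\phi'\ge3V$. So $\Psi_s$ is nondecreasing on round $r+1$.

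If $s$ lies in stage $0$ of round $r+1$, then $v(s)=w_{r+1}$ and $\Psi_s$ is constant on that stage. It is also nonincreasing on round $r$. Indeed, $\Psi_s'=V-G_K$ on stage $K$, while earlier in the round both $\phi'$ and $\langle w_{r+1},X'\rangle$ are nonpositive.

This proves the monotonicity required in (M3). It also proves minimality over round $r$, and over round $r+1$ when $j=K$.

**Part 5: condition (M3) in the remaining rounds, and condition (M4).** Put

$$\mathcal L_s(t)=\phi(s)-\langle v(s),X(t)-X(s)\rangle.$$

We must show that $\mathcal L_s\le\phi$. By (6.3), $\mathcal L_s\le\Lambda_j+4V$ at the end of round $r$.

Between that time and any time $t$, the $w$-part of $v(s)$ changes $\mathcal L_s$ by a bounded amount, because the path has bounded diameter. The $u$-part, when present, changes it by $-\mu(s)\langle u(\tau(s)),Y_r(t)\rangle$. This term vanishes outside rounds $r-2,r-1,r$, and it never exceeds

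$$2\int_0^1\max\{q^j,\tau\}^{-p}\,d\tau\le\frac{2p}{p-1}E_j.$$

After enlarging $C_0$, we therefore have $\mathcal L_s\le C_0E_j$ in rounds $r-2$ and $r-1$. There (6.7) gives $\mathcal L_s\le\phi$ for large $R$. In all other remaining rounds it suffices to show that

$$\phi\ge\Lambda_j+C_0.\tag{6.8}$$

In those of pattern $0$, Part 2 gives $\phi\ge\Lambda_j+c_0\alpha E_K-2V$, which implies (6.8) for large $K$.

Further rounds of pattern $j$ occur only if $j_0\le j<K$. In such a round, $\phi\ge0$ up to the end of stage $j$. Afterwards $\phi'\ge-G_j$ on the core and $\phi'\ge-\bar\gamma G_j$ beyond it. Hence, throughout the round,

$$\phi\ge\Lambda_j+(1-\bar\gamma)G_j(\theta_j-q^K)\ge\Lambda_j+\tfrac12(1-\bar\gamma)(1-q)E_j.$$

This implies (6.8) once $j_0$ is large enough, independently of $K$. So (M3) holds.

Finally, each endpoint of a turn is interior to a core of its owner, on which $\phi+\langle P,X\rangle$ is constant. Letting $s$ tend to the beginning of the corresponding stage in (M3) shows that this constant is the global minimum. Together with (c), this proves (M4). □

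**Theorem 6.3.** *There is an absolute constant $C$ with the following property. Let $m\ge1$ and $\eta_0\ge1+C/m$. For any $t_0>0$, $\eta_1\in(0,\eta_0)$ and summable positive sequence $\{\varepsilon_k\}$, there exist a dimension $n$, strongly convex $C^\infty$ functions $f_1,\dots,f_m$ on $\mathbb R^n$ with Lipschitz gradients, and a nonempty open set of starting points, for which Algorithm 2.1 satisfies $\inf_k\|d^k\|>0$. Consequently,*

$$\frac1{2m+1}<\eta^*(m)-1\le\frac Cm.$$

*Proof.* For large $m$, let $K$ be the largest power of two with $C_*K\le m$. Lemmas 6.2 and 5.2 give a $(1+R/K)$-cycle with at most $m$ objectives, and $R/K\le2RC_*/m$. Lemma 4.2 then supplies the problem.

For the finitely many remaining $m$, enlarge $C$ so that $1+C/m\ge3$. Apply Lemma 4.2 to the $3$-cycle with one objective given by $N=2$, $z_k=(-1)^k$, $a_{1,k}=2z_k$ and $\varphi_{1,k}=0$. The lower bound on $\eta^*(m)$ is Theorem 3.2. □

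**Remark 6.4.** (i) These problems satisfy the hypotheses on the objectives in Theorem 3.11 of Hoai & Yen (2025). Hence the bound $1$ on $\eta_0$ in that theorem cannot be replaced by any larger number independent of $m$.

(ii) The quantities tested by NSDMO1, NSDMO2 and NSDMO3 are at most the one tested by NSDMO4. Since no reduction occurs in our examples, all four methods produce the same failing run.

(iii) The inequality $p>1$ in Lemma 6.1 is what gives the order $1/m$. It makes the losses $E_j$ grow geometrically, so the objectives that own slow stages recover quickly and can be reused. This keeps the count (6.6) linear in $K$, although there are $K^2$ turns.

## 7. Conclusions

For convex objectives that are bounded below and have Lipschitz gradients, the largest dimension-independent safe constant in the test of NSDMO4 is $1+\Theta(1/m)$. Passing from the global Lipschitz constant to local estimates thus introduces a dependence on the number of objectives that the classical bound $2/L$ does not have.

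We have not computed $C$, and we do not know whether $m(\eta^*(m)-1)$ converges. The examples have very large dimension and condition number, so a wider range may be safe when either is bounded. For $\eta_0>1$, Theorem 3.2 makes no claim about monotone descent or nonconvex objectives.
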